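# ReLU Networks for Constrained Linear Control: Sharp Network Complexity for Stability and Cost Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the size of a ReLU network that replaces linear model predictive control (MPC) depend on the plant through Lipschitz constants, Lyapunov constants, the horizon or the number of critical regions. We determine the worst-case size up to logarithmic factors, for stabilizable linear systems of fixed dimensions with convex constraints of bounded eccentricity. The network is asked to achieve from $(1-\varepsilon)x$ what the best admissible input sequence achieves from $x$. For constraint satisfaction with a prescribed decay rate, the necessary and sufficient product of width and depth is $\varepsilon^{-(n_x-1)/4}$, where $n_x$ is the state dimension. For constraint satisfaction with the optimal infinite-horizon quadratic cost, it is $\varepsilon^{-n_x/4}$, with eccentricity measured in the norm of the stage cost. Every division of these products between width and depth is attainable. The bounds are uniform in the system matrices, the decay rate and the number of constraints. They assert existence and do not address training.

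## I. Introduction

MPC enforces hard constraints by solving an optimization problem at every step. Explicit MPC stores the solution region by region [2], and ReLU neural networks (NNs) are now a common substitute for both. A recent review of the guarantees that survive this substitution is [6].

How large must the network be? Exact representations are sized by the number of affine pieces of the MPC policy [3], [4]. For input constraints, unrolled gradient methods give networks sized by the horizon and the condition number of the quadratic program [4]. Verification methods examine a network after it has been trained [5]. The closest work is by Li and You [1], who give a priori bounds with closed-loop guarantees. In their result, the squared product of width and depth is essentially $(CL_u/\delta_1)^{n_x}$. Here $L_u$ is the Lipschitz constant of the MPC policy, and the admissible error $\delta_1$ comes from Lyapunov constants. These quantities vary with the plant, and Lipschitz constants of parametric quadratic programs are hard even to compute [7]. This leaves open what size the closed-loop guarantee itself requires.

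Two obstacles stand in the way of a sharp answer. First, the closed loop may contract arbitrarily slowly, and on several time scales. An arbitrarily small change to an invariant set or a value function can then destroy its decrease property. Accordingly, the usual approximations of contractive sets have system-dependent complexity [8], [9]. Second, generic approximation of a Lipschitz policy ignores convexity, and so gives too large an exponent.

We address the first obstacle by restarting admissible trajectories at random, with jumps of mean zero. This produces a stationary distribution that charges every relevant state with probability polynomial in the accuracy, however slow the plant is. Barycenters of this distribution define an exactly invariant set and an error-tolerant policy. We address the second by showing that this policy can be evaluated from a short table.

For fixed dimensions and bounded eccentricity (Assumption 1), the contributions are as follows.

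- **Stability.** A width–depth product $\varepsilon^{-(n_x-1)/4}$, up to logarithms, attains a prescribed decay rate on the $(1-\varepsilon)$-scaling of the largest possible domain. The rate must exceed the moduli of the uncontrollable eigenvalues (Theorem 1).
- **Cost.** A product $\varepsilon^{-n_x/4}$, up to logarithms, gives a cost from $(1-\varepsilon)x$ no larger than that of any constraint-satisfying MPC from $x$, whatever its horizon (Theorem 2).
- **Optimality.** Neither exponent can be lowered, for any division between width and depth (Theorem 3).

Several ingredients are borrowed: convex combinations of admissible trajectories [10], tubes [11], Hankel bounds on peak gains [12], $L^q$ centroid bodies [13], the ellipsoid covers of Arya, da Fonseca and Mount [14], and table storage and medians in ReLU networks [15], [16].

Section II states the two problems, and Sections III and IV solve them. Section V gives the lower bounds, and Section VI concludes.

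**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_P^2=x^\top Px$, and $\mathcal B(r)$ is the centered ball of radius $r$. A C-set is compact and convex with the origin in its interior. We write $h_{\mathcal S}$ for the support function of $\mathcal S$ and $s_+=\max\{s,0\}$. The constants $C,c>0$, and those in $O(\cdot)$ and $\gtrsim$, depend only on $n_x,n_u$ and the number $\kappa$ below. The parameter $\delta>0$ is always smaller than a constant of this kind.

## II. Problem Formulation

### A. Constrained LTI systems and MPC benchmarks

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad (x_t,u_t)\in\mathcal Z\subset\mathbb R^{n_x}\times\mathbb R^{n_u}.\tag{1}$$
An infinite trajectory that stays in $\mathcal Z$ is *admissible*. The usual constraints $\mathcal Z=\mathcal X\times\mathcal U$ are included.

**Assumption 1.** The pair $(A,B)$ is stabilizable, the stage cost $\ell(x,u)$ is a positive definite quadratic form, and $\mathcal Z$ is a C-set with $\{\ell\le1\}\subseteq\mathcal Z\subseteq\{\ell\le\kappa^2\}$.

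The scale of $\ell$ is immaterial, so $\kappa$ bounds the ratio of the radius of $\mathcal Z$ to its inradius in the norm $\sqrt\ell$. We call this ratio the eccentricity.

For $\lambda\in(0,1]$, let $\mathcal C_\lambda$ be the set of initial states of trajectories with $(x_t,u_t)\in\lambda^t\mathcal Z$ for all $t$. Thus $\mathcal C_1$ is the maximal control invariant set. Let $J_\infty(x)$ be the infimum of $\sum_{t\ge0}\ell(x_t,u_t)$ over admissible trajectories from $x$. No constraint-satisfying MPC scheme has a closed-loop cost below $J_\infty$.

### B. The ReLU NN-based policy

We use static policies
$$u_{\rm nn}=l_{n_d}\circ\sigma\circ\cdots\circ\sigma\circ l_1,$$
with affine maps $l_i$ and the componentwise ReLU $\sigma$. The depth is $n_d$, and the width $n_w$ is the size of the largest hidden layer. Weights are arbitrary real numbers. The closed-loop cost from $x$ is $J_{\rm nn}(x)$.

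### C. Objective of this work

Fix $\varepsilon\in(0,1/2)$. We seek the width and depth needed for the following tasks, in the worst case over Assumption 1.

**Problem 1 (Stability).** Given $\lambda\in(0,1]$ with $(A/\lambda,B)$ stabilizable, find $u_{\rm nn}$ whose closed loop satisfies $(x_t,u_t)\in\lambda^t\mathcal Z$ for all $t$ and all $x_0\in(1-\varepsilon)\mathcal C_\lambda$.

**Problem 2 (Cost).** Find $u_{\rm nn}$ such that, whenever $J_\infty(x)<\infty$, the closed loop from $(1-\varepsilon)x$ is admissible and $J_{\rm nn}((1-\varepsilon)x)\le J_\infty(x)$.

In Problem 1, the form $\ell$ is auxiliary and can be chosen freely. For symmetric $\mathcal Z$, John's theorem then gives $\kappa=\sqrt{n_x+n_u}$. Unlike the problems in [1], neither task requires pointwise closeness to a particular MPC policy.

## III. Network Complexity in Solving Problem 1

The construction has three steps.

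- **Normalization** makes the gains of the plant uniformly bounded, although its time constants remain arbitrary.
- **Stationary laws** yield invariant sets that need no contraction margin.
- **Tabulation** turns the associated policy into a small network.

### A. Normalization of the plant

**Lemma 1.** Under Assumption 1, there are linear state coordinates and a substitution $u=Fx+Gv$, with $G$ invertible, in which the system reads $x^+=Mx+Nv$ and the following hold. Here and below, $\mathcal Z$ is viewed as a set of pairs $(x,v)$.

1. $M$ is Schur stable, $\|M\|\le1$, and $\sum_t\|M^tN\|=O(1)$.
2. $\mathcal Z\supseteq\{\|x\|+\|v\|\le1\}$, and admissible trajectories satisfy $\|x_t\|+\|v_t\|=O(1)$.
3. For some $P\succ0$, we have $\sum_t\|M^tx\|^2=O(\|x\|_P^2)$ and
$$\ell(x,u)+\|Mx+Nv\|_P^2=\|x\|_P^2+\|v\|^2.\tag{2}$$
4. There is a sum $\mathcal R$ of $O(1)$ centered, possibly degenerate ellipsoids of radius $O(1)$ with $M\mathcal R+N\mathcal B(1)\subseteq\mathcal R$.

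*Proof.* See Appendices A.1 and A.2.

List the number $1$ and the time constants $1/(1-|\nu|)$ of the eigenvalues $\nu$ of $M$ in decreasing order. Cut the list wherever consecutive entries have ratio above $2\delta^{-6}$. This gives groups $j=1,\dots,m$, with $m\le n_x+1$.

Let $a_j$ and $\bar a_j$ be the smallest and largest entries of group $j$, so $a_m=1$. Let $T_j$ be the power of two in $[\delta^{-3}\bar a_j,2\delta^{-3}\bar a_j)$. Then
$$T_{j+1}<\delta^3a_j,\qquad T_j\le\delta^{-O(1)}a_j.\tag{3}$$
Let $\Pi_j$ be the spectral projector of $M$ onto groups $1,\dots,j-1$. In particular, $\Pi_1=0$.

### B. Stationary laws and their barycenters

A *stationary law* is a compactly supported probability measure $\mu$ on triples $(x,v,\beta)$, with $\beta\ge0$, that has two properties. First, on its support, $(x,v)$ has norm $O(1)$ and lies in $(1+O(\delta))\mathcal Z$. Second, there are random triples $(x,v,\beta)$ and $(x',v',\beta')$, each with law $\mu$, such that almost surely
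$$\mathbb E[x'\mid x,v,\beta]=Mx+Nv,\qquad \beta'\le\beta-\|v\|^2+\delta.\tag{4}$$
Mixtures of stationary laws are stationary. The *budget* $\beta$ is needed only for Problem 2.

**Lemma 2 (Recurrence).** Let $(x_t^*,v_t^*)$ be admissible and let $\|\Pi_jx_0^*\|\le\delta$. For a constant $C\ge1$, there is a stationary law with
$$\mu\{\|x-x_0^*\|\le C\delta\}\ge\delta^C,\qquad \beta\le\bar\beta:=\sum_{t<T_j}\|v_t^*\|^2+C\delta^3a_j\quad\text{a.s.}$$

*Proof.* See Appendix A.3.

Fix an integer $q\ge2$ and let $q'=q/(q-1)$. Write $\langle g,\varphi\rangle=\int g\varphi\,d\mu$. For a nonnegative $g\in L^{q'}(\mu)$, put $g^+=\mathbb E[g(x,v,\beta)\mid x',v',\beta']$. Jensen's inequality and (4) give
$$\begin{aligned}
&\|g^+\|_{q'}\le\|g\|_{q'},&&\langle g^+,1\rangle=\langle g,1\rangle,\\
&\langle g^+,x\rangle=\langle g,Mx+Nv\rangle,\quad&&\langle g^+,\beta\rangle\le\langle g,\beta-\|v\|^2+\delta\rangle.
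\end{aligned}\tag{5}$$
Thus the barycenters $\langle g,x\rangle$, with $g$ in $\mathcal G:=\{g\ge0:\|g\|_{q'}\le1\}$, form an exactly control invariant set.

On any measure space, uniform convexity [19] gives
$$\|(g+\tilde g)/2\|_{q'}\le1-\|g-\tilde g\|_{q'}^2/(8q),\qquad g,\tilde g\in\mathcal G.\tag{6}$$
Suppose a concave, positively homogeneous functional attains its maximum $h>0$ over $\mathcal G$ at $\tilde g$, and has value at least $h-\zeta$ at $g\in\mathcal G$. Applying (6) at their midpoint yields
$$\|g-\tilde g\|_{q'}^2\le4q\zeta/h.\tag{7}$$

### C. Evaluating barycenters by ReLU networks

A *$b$-procedure* is a Boolean circuit of size $b^{O(1)}$ whose gates may also read one bit of a fixed table, given its address.

**Lemma 3 (Short tables).** Let $d\le n_x+1$. Let $\mu$ be a probability measure on pairs $(y,v)\in\mathbb R^d\times\mathbb R^{n_u}$ of norm $O(1)$, and suppose
$$f(p):=\|(p^\top y)_+\|_{L^q(\mu)}\gtrsim\|p\|.$$
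Put $g_p=(p^\top y/f(p))_+^{q-1}$ and $\bar v(p)=\langle g_p,v\rangle$. If $q$ exceeds a constant and $\log q\le b\le q/4$, a $b$-procedure with a table of $q^{(d-1)/2}b^{O(1)}$ bits computes $f(p)/\|p\|_\infty$ and $\bar v(p)$ within $2^{-b}$. Its input is any nonzero rational $p$ of bit length $b^{O(1)}$.

*Proof.* See Appendix A.4.

By Hölder's inequality, $g_p$ maximizes $\langle g,p^\top y\rangle$ over $\mathcal G$, with value $f(p)$.

**Lemma 4 (Realization).** Consider a $b$-procedure that maps points of $2^{-b}\mathbb Z^{n_x}$ of norm $O(1)$ to vectors in binary notation. Suppose its table has at most $w^2l^2$ bits, with $w,l$ positive integers. There is a ReLU network of width $wb^{O(1)}$ and depth $lb^{O(1)}$ with the following property. At every $x$ of norm $O(1)$, each output coordinate lies between the extreme values that the procedure returns at grid points $\tilde x$ with $\|\tilde x-x\|_\infty\le2^{-b}$.

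*Proof.* See Appendix A.5.

### D. Sufficient network complexity for stability

Write $\Lambda_\varepsilon=(C\log(2/\varepsilon))^C$, with $C=C(n_x,n_u,\kappa)$ sufficiently large.

**Theorem 1 (Network Complexity for Problem 1).** Under Assumption 1, let positive integers $n_w',n_d'$ satisfy
$$n_w'^2n_d'^2\ge\varepsilon^{-(n_x-1)/2}.$$
Then Problem 1 is solved by a positively homogeneous ReLU network with $n_w\le\Lambda_\varepsilon n_w'$ and $n_d\le\Lambda_\varepsilon n_d'$.

*Proof.* See Appendix A.6.

**Remark 1.** For $\lambda<1$, the state converges to the origin itself, with no loss of rate. Homogeneity plays the role of the state-aware scaling in [1], but is realized inside the ReLU network.

## IV. Network Complexity in Solving Problem 2

### A. Motivation for several cost levels

By (2), the cost of a trajectory tending to zero is $\|x_0\|_P^2+\sum_t\|v_t\|^2$. The budget accounts for the sum and adds one dimension to the tables. However, costs from different states can differ by an arbitrarily large factor, while Problem 2 requires relative accuracy everywhere. We therefore use one stationary law for each relevant order of magnitude. Only $O(\log(1/\delta))$ of these occur.

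### B. A convex program across the cost levels

Partition the state space into cubes of side $\delta$. For each cube and each $j$, consider the admissible trajectories starting in that cube with $\|\Pi_jx_0\|\le\delta$. If there are any, choose one that minimizes $\sum_{t<T_j}\|v_t\|^2$ to within $\delta^3$, and apply Lemma 2. This produces $\delta^{-O(1)}$ laws, with bounds $\bar\beta\in[\delta^3a_j,O(T_j)]$.

Assign each law to the power of two $c_k$ with $\bar\beta\in(c_k/2,c_k]$. By (3), the values $c_1<\dots<c_K$ that occur satisfy $K=O(\log(1/\delta))$.

Let $\mu_k$ be the equal mixture of two measures:

- the average of the laws assigned to $c_k$;
- the law with $v=0$ and $(x,\beta)$ uniform on $\mathcal B(1)\times[0,2c_k]$.

The second law is stationary. Indeed, the contraction $M$ is the mean of a random orthogonal matrix, which we apply to $x$ while keeping $\beta$. Let $\mu_0$ have $x$ uniform on $\mathcal B(1)$ and $v=\beta=0$.

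Take $q=\lceil C\delta^{-1}\log(1/\delta)\rceil$ with $C$ large. Now let $\mathcal G$ be the nonnegative unit ball of $L^{q'}$ on the disjoint union of these measure spaces. For $g=(g_0,\dots,g_K)\in\mathcal G$,
$$\sum_k\langle g_k,1\rangle\le\sum_k\|g_k\|_{q'}\le(K+1)^{1/q}\le1+\delta.\tag{8}$$
Put $X(g)=\sum_k\langle g_k,x\rangle$ and $Y(g)=\sum_k\langle g_k,v\rangle$. For $k\ge1$, let $\tau_k=\beta/c_k-1\in[-1,1]$ and
$$U_k(g)=(1+\delta)\|g_k\|_{q'}+\langle g_k,\tau_k\rangle\in\big[\delta\|g_k\|_{q'},\,3\|g_k\|_{q'}\big].\tag{9}$$
On $\mathcal S=X(\mathcal G)+\delta\mathcal R$, define
$$V(x)=\min\Big\{\sum_{k\ge1}c_kU_k(g):\ g\in\mathcal G,\ x-X(g)\in\delta\mathcal R\Big\}.\tag{10}$$
The minimum exists by weak compactness. Choose a minimizer $g$ and set $\psi(x)=Y(g)$.

By rotational symmetry, the barycenters of level $0$ alone fill a ball $\mathcal B(\rho)$ with $\rho\gtrsim1$. On this ball, $V=0$.

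**Lemma 5.** If $x\in\mathcal S$ and $\|v-\psi(x)\|\le\delta$, then $(x,v)\in(1+O(\delta))\mathcal Z$, $Mx+Nv\in\mathcal S$, and
$$V(Mx+Nv)\le V(x)-\|v\|^2+O(\delta).\tag{11}$$
Moreover, there is a constant $C'$ such that $J_\infty(x)<\infty$ implies $(1-C'\delta)x\in\mathcal S$ and
$$\|x\|_P^2+V((1-C'\delta)x)\le(1+O(\delta))J_\infty(x).\tag{12}$$

*Proof.* See Appendix B.1.

The ratios of the weights $c_k$ are unbounded over plants. The next lemma shows that this does not affect the precision required.

**Lemma 6.** For some $b=O(\log^2(1/\delta))$, there is a $b$-procedure with a table of $\delta^{-n_x/2}b^{O(1)}$ bits that returns $\psi(x)+O(\delta^2)$ whenever $x\in\mathcal S$ and its input $\tilde x$ satisfies $\|\tilde x-x\|_\infty\le2^{-b}$. It returns exactly zero on $\mathcal B(\rho)$.

*Proof.* See Appendix B.2.

### C. Sufficient network complexity for cost guarantees

**Theorem 2 (Network Complexity for Problem 2).** Under Assumption 1, let positive integers $n_w',n_d'$ satisfy
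$$n_w'^2n_d'^2\ge\varepsilon^{-n_x/2}.$$
Then Problem 2 is solved by a ReLU network with $n_w\le\Lambda_\varepsilon n_w'$ and $n_d\le\Lambda_\varepsilon n_d'$. The network equals the LQR policy near the origin, and the trajectories in Problem 2 converge to the origin exponentially.

*Proof.* See Appendix B.3.

## V. Matching Lower Bounds on Network Complexity

**Theorem 3.** Fix $n_x,n_u$ and $\kappa\ge32$. Let $\alpha=(n_x-1)/2$ for Problem 1, with any fixed $\lambda$, and $\alpha=n_x/2$ for Problem 2. If every instance satisfying Assumption 1 is solved by some network of width at most $n_w$ and depth at most $n_d$, then
$$n_w^2n_d^2\log(2n_wn_d)\gtrsim\varepsilon^{-\alpha}.$$
This already holds for polytopic $\mathcal Z$. If $n_u\ge n_x+1$, it holds for products $\mathcal X\times\mathcal U$ of polytopes.

*Proof.* We may assume that $\alpha>0$ and that $\varepsilon$ is small. Let $\eta=C\varepsilon\le1/8$ with $C$ large, and let $\ell=64(\|x\|^2+\|u\|^2)$. Fix a polytope $\mathcal Z_0\subset\mathbb R^{n_x+1}$ between $\mathcal B(1/8)$ and $\mathcal B(1/4)$. First take $n_u=1$, $A=0$ and $B=0$. The instances are indexed by bit vectors $s$.

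For Problem 1, choose $\gtrsim\varepsilon^{-\alpha}$ unit vectors $y_i$ with $y_i^\top y_k\le1-\eta$ for $i\ne k$. Let $\mathcal Z_s$ be the convex hull of $\mathcal Z_0$ and the points $(y_i,s_i)$. Then $y_i\in\mathcal C_\lambda$. Suppose $(x,u)\in\mathcal Z_s$ and $x=y_i+O(\varepsilon)$. Testing against $y_i$ shows that $(y_i,s_i)$ has weight at least $3/4$ in any convex representation of $(x,u)$. Hence $|u-s_i|<1/2$.

For Problem 2, choose $\gtrsim\varepsilon^{-\alpha}$ points $y_i$ within $1/8$ of a fixed unit vector, with $\|y_i-y_k\|^2\ge\eta$. Put $\varphi_i=\|y_i\|^2-1/2\ge1/4$. Let $\mathcal Z_s$ be the convex hull of $\mathcal Z_0$ and the points $(y_i,\varphi_i+s_i\eta)$. Checking the generators shows that
$$u+\tfrac12+\|y_i\|^2-2y_i^\top x\ge s_i\eta\quad\text{on }\mathcal Z_s.$$
If $s_i=1$, admissibility at $(1-\varepsilon)y_i$ therefore forces $u\ge\varphi_i+\eta-O(\varepsilon)$. If $s_i=0$, then $J_\infty(y_i)\le\ell(y_i,\varphi_i)$, and the cost guarantee forces $u\le\varphi_i+O(\varepsilon)$.

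In both cases, comparing the output at $(1-\varepsilon)y_i$ with a threshold independent of $s$ recovers $s_i$. The networks thus have pseudo-dimension $\gtrsim\varepsilon^{-\alpha}$. They fit in one architecture with $O(n_w^2n_d)$ parameters, so Fact 4 in Appendix C gives the claim.

For product constraints, use the input $(u',u)\in\mathcal U=\mathcal Z_s$, a polytope $\mathcal X$ between $\mathcal B(2)$ and $\mathcal B(3)$, and the plant $x^+=(x-u')/\varepsilon$. The choice $u'=x$ reaches the origin in one step, and admissibility forces $u'=x+O(\varepsilon)$. Both arguments apply unchanged.

Any further inputs are given no effect and are constrained to a polytope between $\mathcal B(1)$ and $\mathcal B(2)$. All the resulting constraint sets lie between $\mathcal B(1/8)$ and $\mathcal B(4)$. ∎

**Remark 2.** These are worst-case bounds, and the polytopes above depend on $\varepsilon$. A particular problem may admit a much smaller network.

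## VI. Conclusion and Future Work

For fixed dimensions and bounded eccentricity, the worst-case product of width and depth has exponent $(n_x-1)/4$ for stability and $n_x/4$ for optimal cost. Slow modes and poor conditioning of the plant do not increase these exponents. We have not tracked the dependence of the constants and logarithmic powers on the dimensions, and the constructed networks assume exact arithmetic. Sharpening that dependence, and finding training methods that reach these sizes, remain open.

## Appendix

### A. Proofs of Results in Section III

#### A.1. Proof of Lemma 1, parts 1–3

We first strengthen the Hankel estimate of [12]. Suppose $\theta_t\to0$ and the block operator $[\theta_{i+k}]_{i,k\ge0}$ has rank at most $r$ and norm at most $\gamma$. Then
$$\sum_{t\ge0}\sup_{s\ge t}\|\theta_s\|\le2r\gamma.\tag{13}$$
To see this, for $i=0,1,\dots$ choose $s\ge2i$ maximizing $\|\theta_s\|$. Antidiagonal $s$ has at least $2i+1$ blocks, so one of them avoids the rows and columns of the $i$ blocks already selected. The norms of blocks in distinct rows and columns sum to at most the trace norm, which is at most $r\gamma$. This bounds the even terms in (13), and they dominate the odd terms.

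Let $P$ and $F$ be the stabilizing Riccati solution and the LQR gain for $\ell$. Completing the square gives (2) for a suitable invertible $G$. In coordinates orthonormal for $\ell$, write $z=(x,u)=Ex+Dv$. A trajectory then has the form
$$z=y+\Theta v,\qquad y_t=EM^tx_0,$$
where $\Theta$ is convolution with $\theta_0=D$ and $\theta_t=EM^{t-1}N$.

Summing (2) for square-summable $v$ gives $\Theta^*\Theta=I$ and $\Theta^*y=0$. The Hankel operator of $\theta$ has norm at most one and rank $O(1)$, so (13) bounds its left side by $O(1)$. In particular, $\Theta$ and $\Theta^*$ have norm $O(1)$ on bounded sequences, and $\Theta^*\Theta=I$ holds there too. For an admissible trajectory, $v=\Theta^*z$ and $y=z-\Theta v$ are therefore $O(1)$.

The matrix $M$ is a contraction for the norm $|x|_*=\sup_t\|EM^tx\|$. We have shown that states of admissible trajectories satisfy $|x|_*=O(1)$. Also, (13) gives $\sum_t\sup_{\|v\|\le1}|M^tNv|_*=O(1)$.

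By John's theorem and Fact 1, there are coordinates with $|x|_*\le\|x\|\le O(|x|_*)$ and $\|M\|\le1$. Since $\|Ex+Dv\|\le\|x\|+\|v\|$, parts 1 and 2 follow.

Finally, the scalar sequence $\|EM^tx\|^2$ has Hankel rank at most $n_x^2$. Its Hankel norm is at most its sum, $\|x\|_P^2$. Applying (13) gives $\sum_t|M^tx|_*^2=O(\|x\|_P^2)$, which completes part 3. ∎

#### A.2. Time scales and proof of Lemma 1, part 4

**Lemma 7.** The following hold, with $j\ge2$ in (b) and (c).

- (a) $\|M^tx\|\le\delta\|x\|$ for $x\in\ker\Pi_j$ and $t\ge\delta T_j$.
- (b) $\|M^tx\|\ge\|x\|/2$ for $x\in\operatorname{ran}\Pi_j$ and $t\le a_{j-1}/(2n_x)$.
- (c) $\|\Pi_j\|\le3$, $\|\Pi_jN\|=O(1/a_{j-1})$, and $\|x\|_P^2\gtrsim a_{j-1}\|\Pi_jx\|^2$.

*Proof.* For (a), let $k=\lfloor\delta T_j/n_x\rfloor$. On $\ker\Pi_j$, the contraction $M^k$ has spectral radius $r\le\exp(1-\delta^{-2}/n_x)$. Cayley–Hamilton bounds the norm of $M^{kn_x}$ there by $(1+r)^{n_x}-1\le\delta$.

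For (b), the smallest singular value of a contraction is at least the modulus of its determinant. Here that is at least $(1-1/a_{j-1})^{n_xt}\ge1/2$.

For (c), apply (a) and (b) at $t=T_j$:
$$\tfrac12\|\Pi_jx\|\le\|M^{T_j}\Pi_jx\|\le\|x\|+\delta\|x-\Pi_jx\|.$$
Thus $\|\Pi_j\|\le3$, and so $\|\Pi_jx\|\le6\|M^tx\|$ for $t\le a_{j-1}/(2n_x)$. Summing this inequality over $t$, and likewise its square, gives the other two claims by parts 1 and 3 of Lemma 1. ∎

To construct $\mathcal R$, form the groups with a fixed small constant in place of $\delta$, so that $T_j=O(a_j)$. Put $\Pi_{m+1}=I$. On the range of $\Pi_{j+1}-\Pi_j$, define
$$|x|_j^2=T_j^{-1}\sum_{t<T_j}\|M^tx\|^2.$$
This norm is comparable to $\|x\|$, by (b) if $j<m$ and because $T_m=O(1)$ otherwise. By (a), $|x|_j^2-|Mx|_j^2\ge|x|_j^2/(2T_j)$. By (c) and $\|N\|=O(1)$, we have $\|(\Pi_{j+1}-\Pi_j)N\|=O(1/T_j)$.

Hence a $|\cdot|_j$-ball of sufficiently large constant radius is invariant for this component under all inputs in $\mathcal B(1)$. The sum of these balls is $\mathcal R$. ∎

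#### A.3. Proof of Lemma 2

*Step 1: fading out a trajectory.* Fix a group $i$, and write $T=T_i$, $\Pi=\Pi_i$ and $\chi_t=(1-t/T)_+$. Let $(e_t,w_t)_{t<T}$ be a trajectory segment of size $O(1)$ with $\Pi e_0=O(\delta)$, and define $e_T$ by the dynamics.

Its *excursion* is the trajectory $\tilde e$ with inputs $\chi_tw_t$, zero from time $T$ on, and boundary conditions
$$(I-\Pi)\tilde e_0=(I-\Pi)e_0,\qquad\Pi\tilde e_T=0.$$
By Lemma 7(b),(c) and (3), it exists, and both $\Pi e_t$ and $\Pi\tilde e_t$ are $O(\delta)$ for $t\le T$.

The difference $d_t=(I-\Pi)(\tilde e_t-\chi_te_t)$ satisfies
$$d_0=0,\qquad d_{t+1}=Md_t+(I-\Pi)e_{t+1}/T\quad(t<T).$$
By Lemma 7(a), the first $T$ powers of $M$ on $\ker\Pi$ have total norm $O(\delta T)$. Consequently,
$$\tilde e_t=\chi_te_t+O(\delta)\quad(t\le T),\qquad\tilde e_t=O(\delta^k)\quad(t\ge kT),\tag{14}$$
uniformly in $k\ge1$.

*Step 2: random restarts.* Let $T'=\lceil\delta^{-2}\rceil T_j$. Starting from $(x^{j-1},v^{j-1})\equiv0$, we construct processes $(x^i,v^i)$ for $i=j,\dots,m$.

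The restart times of stage $j$ are the multiples of $T'$. For $i>j$, they are the multiples $s$ of $T_i$ such that
$$(s\bmod T')<2\delta^3a_j,\qquad\|\Pi_i(x_s^{i-1}-x_0^*)\|\le C_i\delta.\tag{15}$$
The constants $C_i$ are chosen successively in Step 3.

At a restart time $s$, form the excursion of
$$(e_t,w_t)=(x_t^*-x_{s+t}^{i-1},\ v_t^*-v_{s+t}^{i-1}),\qquad0\le t<T_i.$$
Multiply it by an independent coin $\xi_{i,s}$, equal to $1$ with probability $\delta/(1+\delta)$ and to $-\delta$ otherwise. The new process is the old one plus all these terms, each started at its restart time.

Earlier stages jump only at multiples of $T_i$. Thus $(e,w)$ is a trajectory segment, determined by coins of earlier stages at times at most $s$. The coins have mean zero. The final process $(x_t,v_t)$ is therefore adapted to the coins up to time $t$, and the conditional mean of $x_{t+1}$ is $Mx_t+Nv_t$.

At each stage, the windows $[s,s+T_i)$ are disjoint. By (14), the tails of earlier excursions sum to $O(\delta)$. Up to $O(\delta)$, each new value is thus a convex combination of the old value and a point of $(x^*,v^*)$. By induction over the $O(1)$ stages, all values lie within $O(\delta)$ of the convex hull of zero and this trajectory. Lemma 1, part 2, gives the required support property.

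*Step 3: frequency of visits.* Call a restart a *success* if its coin equals one. At a success $s$ of stage $i$, (14) gives $x_s^i=x_0^*+O(\delta)$. If $i<m$ and $\Pi=\Pi_{i+1}$, Lemma 7(c) then yields
$$\Pi x_{s+t}^i=M^t\Pi x_0^*+O(\delta),\qquad0\le t<\delta^3a_i.$$

Consider the multiples $t$ of $T_{i+1}$ in this range. For a fraction $\gtrsim\delta^{n_x}$ of them, the points $M^t\Pi x_0^*$ lie in one ball of radius $\delta$. Subtract the smallest such time from each of them. By Lemma 7(b), the resulting times satisfy
$$\|M^t\Pi x_0^*-\Pi x_0^*\|\le4\delta.$$
By (3), there are at least $\delta^{O(1)}T_i/T_{i+1}$ of them. For $C_{i+1}$ large enough, each $s+t$ meets the second condition in (15).

Start from a success of stage $j$ and repeat this selection at every success. The selected windows are nested, and those of stage $j+1$ end within $2\delta^3a_j$ of the start. So the first condition in (15) also holds.

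Each restart succeeds with conditional probability at least $\delta/2$. The expected number of final-stage successes per period is therefore at least $\delta^{O(1)}T_j/T_m\ge\delta^{O(1)}T'$.

*Step 4: budget and averaging.* In each period, the input vanishes from time $T_j$ on. Stage $j$ contributes an input of norm at most $\|v_t^*\|$. Later stages, if there are any, change only $O(\delta^3a_j)$ inputs at the start of the period. Hence there are deterministic bounds $\|v_t\|^2\le\omega_t$ for $t<T_j$, valid in every period, with $\sum_t\omega_t\le\bar\beta=O(T_j)$.

Set $\beta_t=\sum_{t\le s<T_j}\omega_s$ for $t\le T_j$. Let it rise linearly back to $\beta_0$ at time $T'$, and repeat periodically. The slope is $O(\delta^2)\le\delta$, so consecutive triples satisfy (4).

Average the joint laws of consecutive triples over increasingly long initial intervals, and take a weakly convergent subsequence. The two marginals of the limit agree. The conditional mean identity survives by testing against continuous functions. The support conditions and the lower bound on visits survive because they concern closed sets. The common marginal is the required law. ∎

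#### A.4. Proof of Lemma 3

*Step 1: an ellipsoid cover.* This step and the walk in Step 3 adapt the approach of [14]. Put
$$\Omega=\{f<1+2/q\},\qquad\Gamma=\{f\le1+1/q\}.$$
Both sets have inradius $\gtrsim1$ and radius $O(1)$. Take the barrier $\Phi$ of Fact 2 on $\Omega$, and write $\mathcal E(p,r)=\{p':\|p'-p\|_p\le r\}$.

Choose a maximal family $p_i\in\Gamma$ with disjoint ellipsoids $\mathcal E(p_i,1/40)$. By the norm comparison in Fact 2, the ellipsoids $\mathcal E(p_i,1/10)$ cover $\Gamma$. Volume packing shows that $\mathcal E(p_i,1/2)$ contains $O(1)$ centers, which we call the neighbors of $p_i$.

Each small ellipsoid has mass $\gtrsim1$ for the density $\sqrt{\det\nabla^2\Phi}$, and lies at distance $\gtrsim1/q$ from $\partial\Omega$. Let $\Omega_t$ be the shell at distance between $t$ and $2t$ from $\partial\Omega$. Since $\nabla\Phi$ is injective and is $O(1/t)$ there, Cauchy–Schwarz gives
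$$\int_{\Omega_t}\sqrt{\det\nabla^2\Phi}\le\big(\operatorname{vol}\Omega_t\cdot\operatorname{vol}\nabla\Phi(\Omega_t)\big)^{1/2}=O\big(t^{-(d-1)/2}\big).$$
Summing over dyadic $t\gtrsim1/q$ bounds the number of centers by $O(q^{(d-1)/2}\log q)$.

*Step 2: local polynomials.* We approximate
$$W(p)=f(p)^q,\qquad H(p)=\int v\,(p^\top y)_+^{q-1}d\mu.$$
Each component has the form $\int\varphi\,(p^\top y)_+^ld\mu$, with $\varphi=O(1)$ and $l\in\{q-1,q\}$.

Fix $p_i$ and $e$ with $\|e\|_{p_i}<1$. Write $\alpha=p_i^\top y$ and $\gamma=e^\top y$. Since $p_i\pm e\in\Omega$,
$$\int(\alpha+|\gamma|)_+^ld\mu\le f(p_i+e)^l+f(p_i-e)^l=O(1).$$
The polynomial $p\mapsto\int_{\alpha>0}\varphi\,(p^\top y)^ld\mu$ is therefore $O(1)$ at $p_i+se$ for complex $|s|\le1$. By Cauchy's estimates, its Taylor polynomial of degree $k$ at $p_i$ has error $O(4^{-k})$ for $|s|\le1/4$.

For real $|s|\le1/4$, the polynomial integrand differs from the original one only where $|\alpha|\le|\gamma|/4$. There, $|\alpha+s\gamma|\le\frac23(\alpha+|\gamma|)$. The additional error is thus $O((2/3)^q)=O(4^{-b})$.

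So polynomials of degree $O(b)$ approximate $W$ and $H$ within $O(4^{-b})$ on $\mathcal E(p_i,1/8)$. This ellipsoid contains a ball of radius $\gtrsim1/q$, so $b^{O(1)}$ bits suffice for their coefficients. For each center, the table stores these coefficients, the rounded center and Hessian, and the addresses of its neighbors.

*Step 3: queries.* Normalize $\|p\|_\infty=1$. Walk from the origin along the ray through $p$, maintaining a center with current point in $\mathcal E(p_i,1/8)$. Stop when the tabulated value of $W$ is at least $1/2$. Otherwise, advance by a length between $1/16$ and $1/8$ in $\|\cdot\|_{p_i}$.

Before a step we have $f\le1$, and twice the step would remain in $\Omega$. The new point therefore lies in $\Gamma$. It belongs to $\mathcal E(p_k,1/10)$ for some $k$, and the norm comparison shows that $p_k$ is a neighbor of $p_i$. Searching the neighbors restores the invariant, with room for rounding.

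By Fact 2, each step has Euclidean length $\gtrsim1+2/q-f$. This gap decreases geometrically, so the walk stops after $O(\log q)$ steps. At the last point $tp$, we have $1/4\le W(tp)\le3$, and we return
$$f(p)=W(tp)^{1/q}/t,\qquad\bar v(p)=H(tp)/W(tp)^{1-1/q}.$$
Powers and roots take $b^{O(1)}$ operations, by repeated squaring and bisection. ∎

#### A.5. Proof of Lemma 4

Interpolate the table bits linearly at equally spaced points of $[0,1]$. The interpolant has Lipschitz constant at most $w^2l^2$. Fact 3 approximates it within $1/4$ with width $O(w)$ and depth $O(l)$. A ramp then recovers each bit exactly. Boolean gates are also exact ReLU operations on bits. Executing the gates in sequence simulates the procedure within the stated size.

It remains to obtain bits from a real input, for which we use a median as in [16]. For $i=0,\dots,2n_x$, compute the binary digits of the componentwise floor of $2^bx+i/(2n_x+1)$, using $O(b)$ successive comparisons. Implement the comparisons by steep ramps. They are exact if every coordinate has distance at least $1/(4n_x+4)$ from the integers.

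Each coordinate violates this condition for at most one $i$. So a majority of the $2n_x+1$ copies run the procedure correctly at a grid point within $2^{-b}$ of $x$. Their coordinatewise median, a network of constant size, has the claimed property. ∎

#### A.6. Proof of Theorem 1

We use one elementary routine, here and in Appendix B.2. A concave function on a box of fixed dimension, with side and Lipschitz constant at most $2^b$, can be maximized within $2^{-b}$ using $b^{O(1)}$ evaluations of accuracy $2^{-O(b)}$. In one variable, use trisection: with evaluation error $e$, discarding an outer third loses at most $2e$ of the maximum. In several variables, nest this routine, since partial maximization preserves concavity.

First let $\lambda=1$, and take $\delta=\varepsilon/C$ with $C$ large. By Lemma 1, $\mathcal B(1)\subseteq\mathcal C_1\subseteq\mathcal B(O(1))$. Apply Lemma 2 with $j=1$ at each point of a $\delta$-net of $\mathcal C_1$, and average the laws. The result gives mass $\delta^{O(1)}$ to an $O(\delta)$-ball around every point of $\mathcal C_1$. For $q=\lceil C\delta^{-1}\log(1/\delta)\rceil$, it follows that
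$$f(p):=\|(p^\top x)_+\|_q\ge(1-O(\delta))\,h_{\mathcal C_1}(p).$$
Thus $\mathcal S=\{\langle g,x\rangle:g\in\mathcal G\}+\delta\mathcal R$ contains $(1-O(\delta))\mathcal C_1$, and $h_{\mathcal S}=f+\delta h_{\mathcal R}$. Let $\gamma$ be the gauge of $\mathcal S$.

For each state $y\ne0$, choose a representation $y/\gamma(y)=\langle g,x\rangle+\delta r$, and set $\psi(y)=\gamma(y)\langle g,v\rangle$. By (5), the invariance of $\mathcal R$, and $\langle g,1\rangle\le1$, every $w$ with $\|w-\psi(y)\|\le\delta\gamma(y)$ satisfies
$$\gamma(My+Nw)\le\gamma(y),\qquad(y,w)\in(1+O(\delta))\gamma(y)\mathcal Z.\tag{16}$$
Any such feedback is admissible from $(1-\varepsilon)\mathcal C_1$.

Let $\|y\|_\infty=1$ and $\zeta=\delta^6$. From any point within $O(\zeta)$ of $y$, the routine above finds an $O(\zeta)$-maximizer $p$ of $p^\top y-h_{\mathcal S}(p)^2/2$. The maximum is $\gamma(y)^2/2$, attained in a box of constant size, and $p^\top y\le\gamma(y)h_{\mathcal S}(p)$. Hence
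$$h_{\mathcal S}(p)=\gamma(y)+O(\sqrt\zeta),\qquad\langle g,p^\top x\rangle\ge f(p)-O(\zeta).$$
By (7), $h_{\mathcal S}(p)\bar v(p)=\psi(y)+O(\sqrt{q\zeta})=\psi(y)+O(\delta^2)$.

The function $h_{\mathcal R}$ is a sum of $O(1)$ Euclidean seminorms. Lemma 3, with $d=n_x$ and $b=O(\log(1/\delta))$, supplies $f$ and $\bar v$. Lemma 4 therefore gives a network $\phi$ of the stated size with error $O(\delta^2)$ on $\{\|y\|_\infty=1\}$.

Multiply every bias of $\phi$ by $\|y\|_\infty$, which a network of constant size computes. The new network computes $\|y\|_\infty\phi(y/\|y\|_\infty)$, and it meets the tolerance in (16) everywhere. Restoring $u=Fx+Gv$ and the original coordinates adds only constant width.

For general $\lambda$, apply this construction to $(A/\lambda,B/\lambda)$. By homogeneity, $\lambda^{-t}(x_t,u_t)$ is the closed loop of that plant. ∎

### B. Proofs of Results in Section IV

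#### B.1. Proof of Lemma 5

Let $g$ be the chosen minimizer at $x$. The inclusion $(x,v)\in(1+O(\delta))\mathcal Z$ follows from (8). Apply (5) at each level. By the invariance of $\mathcal R$, the resulting $g^+$ is feasible in (10) at $Mx+Nv$. Its objective is at most
$$V(x)-\sum_k\langle g_k,\|v\|^2\rangle+O(\delta).$$
By Cauchy–Schwarz and (8), the sum is at least $\|\psi(x)\|^2/(1+\delta)$. Since $\psi=O(1)$, this proves (11).

For (12), take any admissible trajectory $(x_t^*,v_t^*)$ of finite cost $J$. By (2), $J=\|x_0^*\|_P^2+\sum_t\|v_t^*\|^2$. The claim is immediate if $\|x_0^*\|\le\rho$, so suppose otherwise.

Let $j$ be the largest index with $\|\Pi_jx_0^*\|\le\delta$. Then $\delta^3a_j=O(\delta)\|x_0^*\|_P^2$. This follows from Lemma 7(c) if $j<m$, and from $a_m=1$ otherwise. The law chosen for $j$ and the cube of $x_0^*$ therefore has
$$\bar\beta\le\sum_t\|v_t^*\|^2+O(\delta)J.$$
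It is assigned to some $c_k<2\bar\beta$.

The event $\mathcal A=\{\|x-x_0^*\|\le C\delta,\ \beta\le\bar\beta\}$ has $\mu_k$-mass $\pi\ge\delta^{O(1)}$. By the choice of $q$, we have $\pi^{-1/q}\le1+2\delta$. Take $g_k=(1-C'\delta)\mathbf 1_{\mathcal A}/\pi$. Its norm is at most $(1-C'\delta)(1+2\delta)$, and its barycenter is within $C\delta$ of $(1-C'\delta)x_0^*$.

Correct this discrepancy with a level-zero function of norm at most $C\delta/\rho$. For $C'$ large, the total norm is at most one. The objective is at most $\bar\beta+O(\delta)c_k=(1+O(\delta))\bar\beta$. Taking the infimum over trajectories proves (12). ∎

#### B.2. Proof of Lemma 6

*Step 1: compressing the weights.* Put $\omega=\delta^8$, and define
$$\hat c_1=1,\qquad\hat c_{k+1}/\hat c_k=\min\{c_{k+1}/c_k,\ \delta^{-20}\}.$$
Then $\log\hat c_K=O(\log^2(1/\delta))$. Let $\hat U=\sum_{k\ge1}\hat c_kU_k$.

Suppose $g$ minimizes (10) at $x$, and $\hat g$ minimizes the same program with objective $\hat U$ at $\hat x$, where $\|x-\hat x\|\le\omega$. We claim that
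$$Y(g)-Y(\hat g)=O(\delta^2).\tag{17}$$
This is clear if $\|g-\hat g\|_{q'}\le\delta^2$. It is also clear if all levels $k\ge1$ of both functions have norm at most $\omega$. Suppose that neither holds.

By (6), the midpoint of $g$ and $\hat g$ has norm at most $1-\theta$, where $\theta=\delta^6$. Divide the levels $k\ge1$ into blocks, cutting wherever $c_{k+1}/c_k>\delta^{-20}$. The two sequences of weights are proportional within each block. Let $\mathcal K$ be the highest block containing a level where $g$ or $\hat g$ has norm above $\omega$.

Delete the levels above $\mathcal K$ from the midpoint, and multiply what remains by $1-c\theta$. Feasibility at either $x$ or $\hat x$ can be restored by adding a level-zero function of norm $O(c\theta+K\omega)$. This norm is at most $\theta$ when $c$ is a small constant. We obtain a feasible competitor for each program, and the correction costs nothing.

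Normalize each objective so that the smallest weight in $\mathcal K$ is one. Let $u$ and $\hat u$ be the contributions of $\mathcal K$ at $g$ and $\hat g$, and let $\bar u=\max\{u,\hat u\}$. By (9), $\bar u\ge\delta\omega$. By convexity, each competitor has objective at most
$$(1-c\theta)\bar u+3K\delta^{20}<\bar u.$$
This contradicts the optimality of $g$ if $\bar u=u$, and that of $\hat g$ otherwise. Hence (17) holds.

*Step 2: a dual problem in $n_x$ variables.* For $k\ge1$, let $f_k$ and $\bar v_k$ be the functions of Lemma 3 for $\mu_k$ and $y=(x,\tau_k)$. The uniform half of $\mu_k$ ensures the required lower bound on $f_k$. Put
$$h_0(p)=\rho\|p\|,\qquad h_k(p)=\big(f_k(p,-\hat c_k)-(1+\delta)\hat c_k\big)_+.$$
Hölder's inequality, first within and then across levels, gives
$$h(p):=\max_{g\in\mathcal G}\{p^\top X(g)-\hat U(g)\}=\Big(\sum_{k=0}^Kh_k(p)^q\Big)^{1/q}.$$
For $p\ne0$, the maximizer $g^p$ satisfies
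$$Y(g^p)=\sum_{k\ge1}\big(h_k(p)/h(p)\big)^{q-1}\,\bar v_k(p,-\hat c_k).\tag{18}$$

Let $L=\hat c_K/\omega^2$. For the input $\tilde x$, the minimax theorem gives
$$E:=\max_{\|p\|_\infty\le L}\{p^\top\tilde x-h(p)-\delta h_{\mathcal R}(p)\}
=\min_{g\in\mathcal G,\,r\in\mathcal R}\{\hat U(g)+L\|\tilde x-X(g)-\delta r\|_1\}.\tag{19}$$
Let $(\hat g,\hat r)$ attain the minimum, and put $\hat x=X(\hat g)+\delta\hat r$. Then $\hat g$ solves the compressed program at $\hat x$. Comparing with a representation of $x\in\mathcal S$ gives $\|\hat x-x\|=O(\omega^2+2^{-b})\le\omega$. By (17), it suffices to approximate $Y(\hat g)$.

*Step 3: the procedure.* Use the routine in Appendix A.6 to find an $\omega^2$-maximizer $p$ in (19), and compute $E$ within $\omega^2$.

If the computed value is at most $\omega$, return zero. In this case, (9) gives $Y(\hat g)=O(\omega/\delta)$. This case includes every $\tilde x\in\mathcal B(\rho)$, since $E=0$ there.

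Otherwise, $p^\top\tilde x\ge\omega/2$, so $h(p)\ge\rho\|p\|\gtrsim\omega$. Comparing the two sides of (19) gives $p^\top X(\hat g)-\hat U(\hat g)\ge h(p)-\omega^2$. By (7),
$$\|\hat g-g^p\|_{q'}=O(\sqrt{q\omega})=O(\delta^2),$$
and we return (18).

All magnitudes and reciprocal tolerances are $2^{O(\log^2(1/\delta))}$. The procedure uses $K$ tables from Lemma 3 with $d=n_x+1$, which gives the stated size. ∎

#### B.3. Proof of Theorem 2

Take $\delta=\varepsilon/C$ with $C$ large. Lemmas 4 and 6 give a network of the stated size that is within $\delta$ of $\psi$ on $\mathcal S$ and vanishes on $\mathcal B(\rho/2)$. That ball is invariant under $M$, and $V$ vanishes on it. Outside it, $1=O(\|x\|^2)$. By Lemma 5, the closed loop from $\mathcal S$ therefore satisfies
$$V(x_{t+1})\le V(x_t)-\|v_t\|^2+O(\delta)\|x_t\|^2.$$
For every $T$, Lemma 1 and Young's convolution inequality give
$$\sum_{t<T}\|x_t\|^2=O\Big(\|x_0\|_P^2+\sum_{t<T}\|v_t\|^2\Big).$$
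Summing the decrease inequality and absorbing the last term, we obtain
$$\|x_0\|_P^2+\sum_t\|v_t\|^2\le(1+O(\delta))\big(\|x_0\|_P^2+V(x_0)\big).$$

Let $\tilde u$ be the corresponding policy $Fx+Gv$. By (2) and (12), for a constant $C''$, its trajectory from $(1-C'\delta)x$ stays in $(1+C''\delta)\mathcal Z$ and costs at most $(1+C''\delta)J_\infty(x)$.

Set $s=(1-\varepsilon)/(1-C'\delta)$ and $u_{\rm nn}(x)=s\,\tilde u(x/s)$. This scales trajectories by $s$ and costs by $s^2$. Since $s(1+C''\delta)\le1$, Problem 2 is solved. Finite cost forces $x_t\to0$, and $u_{\rm nn}(x)=Fx$ near the origin, so the convergence is exponential. ∎

### C. Results from the Literature

**Fact 1 (Kreiss matrix theorem [18]).** If an $n\times n$ matrix satisfies $\sup_t\|M^t\|\le k$, there is a positive definite $H$ with $M^\top HM\preceq H$ whose condition number is bounded in terms of $n$ and $k$.

**Fact 2 (Self-concordant barriers [20, Ch. 2]).** Every bounded open convex set $\Omega\subset\mathbb R^d$ has a $C^3$ barrier $\Phi$ with positive definite Hessian such that, for $\|e\|_p^2=e^\top\nabla^2\Phi(p)e$:

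- If $r=\|p'-p\|_p<1$, then $p'\in\Omega$ and $(1-r)\|e\|_p\le\|e\|_{p'}\le\|e\|_p/(1-r)$.
- With $\Delta=\operatorname{dist}(p,\partial\Omega)$, we have $\|\nabla\Phi(p)\|\le C_d/\Delta$ and $\|e\|_p\le C_d\|e\|/\Delta$, where $C_d$ depends only on $d$.

**Fact 3 (Approximation [15]).** For positive integers $w,l$, every $L$-Lipschitz function on $[0,1]$ is approximated uniformly within $131L/(wl)^2$ by a ReLU network of width $O(w)$ and depth $O(l)$.

**Fact 4 (Capacity [17]).** A scalar-output ReLU architecture with $W$ parameters and $l$ layers has pseudo-dimension $O(Wl\log W)$.
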